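\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem*{notation}{Notation}

\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\adim}{\operatorname{adim}_{\mathrm{FS}}^{\mathrm{MH}}}
\newcommand{\odim}{\dim_{\mathrm{FS}}^{\mathrm{MH}}}
\newcommand{\oDim}{\operatorname{Dim}_{\mathrm{FS}}^{\mathrm{MH}}}
\newcommand{\pq}{\dim_{\mathrm{PQ}}}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\stage}{stage}

\title{Multihead Finite-State Pseudorandomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

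\begin{abstract}
A one-head finite-state transducer that lengthens its input by a factor $\sigma$ produces a sequence of finite-state dimension at most $1/\sigma$. We show that this conservation law fails with three heads, however many heads the gambler has. For all $h\geq2$ and $\varepsilon>0$, we construct a finite-state transducer with $h$ adaptive one-way heads that lengthens every Martin-L\"of random sequence by a factor greater than $h-1-\varepsilon$, and whose output has adaptive multihead finite-state dimension~$1$. The output has the stronger property of full \emph{polylogarithmic-query dimension}, and for that property the factor $h-1$ is optimal. If head movements and output lengths are oblivious, the conservation law holds for multihead finite-state dimension with any number of heads. The construction also shows that the compression characterization of Lutz (2025) fails, by a gap arbitrarily close to $1$, for lossless multihead transducers that move adaptively and read ahead of their output.
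\end{abstract}

\section{Introduction}

We ask whether a finite automaton with several read heads can turn a random sequence into a longer one that still has full dimension for all multihead automata. It can, provided that its heads move adaptively.

Finite-state dimension, due to Dai, Lathrop, Lutz, and Mayordomo~\cite{FSD}, can be defined by gamblers or by lossless compressors. By work of Sheinwald, Lempel, and Ziv~\cite{SLZ} and Doty and Moser~\cite{DM}, it can also be defined by decompressors. The last description gives a conservation law: if a finite-state transducer writes $\sigma$ bits for each bit it reads, then its output has finite-state dimension at most $1/\sigma$. In this sense there are no finite-state pseudorandom generators. For polynomial time, on the other hand, gambling and decompression come apart if one-way functions exist~\cite{NPSS}.

Multihead automata lie between these two levels. Huang, Li, Lutz, and Lutz~\cite{MFSD} defined the dimensions $\odim$ and $\oDim$ using gamblers with several oblivious one-way heads, and Lutz~\cite{MFSC} characterized them by compression. Cruz, Glashausser, Li, and Lutz~\cite{CGLL} let the heads move adaptively, which gives a dimension $\adim$ that can be strictly smaller~\cite{CGL}. Lutz notes that the multihead transducers of Raszyk, Basin, and Traytel~\cite{RBT} are freer than the compressors of~\cite{MFSC}, both in how their heads move and in when they write. Those transducers are our subject.

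Write $\sigma(D,X)$ for the \emph{stretch} of a transducer $D$ on an input $X$, the asymptotic number of bits written per input bit used. Our main theorem has three parts.
\begin{enumerate}
\item For all $h\geq2$ and $\varepsilon>0$, some $h$-head transducer $D$ satisfies
\[\sigma(D,X)>h-1-\varepsilon\qquad\text{and}\qquad\adim(D(X))=\pq(D(X))=1\]
for every Martin-L\"of random $X$.
\item For $h\geq2$, every infinite output of an $h$-head transducer satisfies $\pq(D(X))\leq(h-1)/\sigma(D,X)$.
\item If the head movements and output lengths of $D$ are oblivious, then every infinite output satisfies $\oDim(D(X))\leq1/\sigma(D,X)$.
\end{enumerate}
Here $\pq$ is the polylogarithmic-query dimension, which we define in Section~\ref{sec:dim}. It is a lower bound for $\adim$. It also limits gamblers that have polylogarithmic memory and make, on average, polylogarithmically many random-access queries to the past for each bet. Thus one fixed three-head automaton nearly doubles a sequence of coin flips, and none of these gamblers can win at an exponential rate on the result.

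Two qualifications are needed. Pseudorandomness in this paper means full dimension, which is weaker than cryptographic indistinguishability. Also, the optimality of $h-1$ is proved for $\pq$; we do not determine the best stretch when only $\adim(D(X))=1$ is required.

The same construction marks a limit of the characterization in~\cite{MFSC}. For every $\varepsilon>0$, some sequence $S$ with $\adim(S)\geq1-\varepsilon$ is compressed to ratio at most $\varepsilon$ by an injective multihead transducer, and another multihead transducer undoes the compression.

Our generator is modeled on the example of Ornstein and Weiss~\cite{OW}, in which a local linear map over a free group turns one random bit per site into two. The difficulty is that a finite automaton on a random tape is given nothing resembling a free group. In Section~\ref{sec:gen}, each head skips an occasional cell, as directed by the input itself. We prove that the resulting drift between the heads makes the graph of their accesses look like a tree around almost every vertex. A ping-pong argument then supplies a linear output rule whose dependencies must branch regularly in that tree, so they are too large to observe. In Section~\ref{sec:upper} we prove the converses. The accesses of any two heads form a planar graph, and this costs the transducer one head's worth of stretch. The accesses of oblivious heads form a graph of essentially polynomial growth, and this costs it all but one.

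Several of the ingredients have precedents. Gaboriau and Seward~\cite{GS} bound the entropy gain of generalized Ornstein--Weiss maps by the cost of the group, which for a free group is its rank; our constant $h-1$ is the analogue of that rank. Bourgain and Yehudayoff~\cite{BY} showed that boundedly many carefully chosen monotone maps can form an expander. Our maps are not chosen, as they arise from independent skips. A head steered by independent bits appears in~\cite{CGL}, where it serves to obtain an irrational speed. Deriving the distance of a code from tree-like neighborhoods goes back to Tanner~\cite{Tanner}, and bounding multihead gamblers by conditional Kolmogorov complexity follows~\cite{MFSD,CGLL}. In circuit complexity, weak generators with unconditional guarantees are known against linear tests~\cite{MST} and against constant-depth circuits~\cite{DVV}.

\section{Multihead Finite-State Transducers}\label{sec:fst}

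\begin{notation}
Strings and sequences are binary, and $S[i:j]=S[i]\cdots S[j-1]$. Logarithms are base $2$, and $\log n$ is rounded up when it occurs in a resource bound. We write $K$ for prefix Kolmogorov complexity and use symmetry of information~\cite{LV} in the form
\begin{equation}\label{eq:soi}
K(x\mid y)=K(y,x)-K(y)+O(\log(|x|+|y|+2)).
\end{equation}
We also use Solovay's criterion (see~\cite{DH}): if a sequence of uniformly effectively open sets has summable measures, then each Martin-L\"of random sequence lies in only finitely many of the sets.
\end{notation}

\begin{definition}
An \emph{$h$-head finite-state transducer ($h$-FST)} is a tuple $D=(Q,\delta,\mu,\nu,q_0)$ consisting of
\begin{itemize}
\item a finite set $Q$ of states, with initial state $q_0$;
\item a transition function $\delta:Q\times\{0,1\}^h\to Q$;
\item a movement function $\mu:Q\times\{0,1\}^h\to\{0,1\}^h$;
\item an output function $\nu:Q\times\{0,1\}^h\to\{0,1\}^*$.
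\end{itemize}
All heads start at position $0$ of the input $X\in\{0,1\}^\omega$. In state $q$, with its heads scanning the bits $\vec x$, the transducer writes $\nu(q,\vec x)$, adds $\mu(q,\vec x)$ to its vector of head positions, and enters state $\delta(q,\vec x)$. The concatenation of all that it writes is $D(X)$.
\end{definition}

The transducer cannot read its own output. With finite inputs, an end marker, and a halting state, this is the multihead one-way transducer of~\cite{RBT}. We need that version only in Theorem~\ref{thm:lookahead}.

\begin{definition}
Suppose $D(X)$ is infinite. Let $r(n)$ be one more than the largest position scanned by any head, up to and including the step that writes the $n$th output bit. The \emph{stretch} of $D$ on $X$ is
\[\sigma(D,X)=\limsup_{n\to\infty}\frac{n}{r(n)}\in[0,\infty].\]
The transducer is \emph{oblivious} if its head positions and its output length after each step do not depend on the input.
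\end{definition}

On the input $0^\omega$, the state sequence is eventually periodic. Hence an oblivious transducer with infinite output has rational \emph{speeds} $\alpha_1,\ldots,\alpha_h\geq0$ such that
\begin{equation}\label{eq:speed}
\text{head $i$ is at position $\alpha_it+O(1)$ whenever $t$ bits have been written.}
\end{equation}
Its stretch is $1/\max_i\alpha_i$.

\section{Gamblers and Dimensions}\label{sec:dim}

A \emph{gambler} $G$ is a deterministic algorithm that announces, for each $n$ in turn, a rational probability distribution for $S[n]$, having access only to $S[0:n]$. Let $P_G(w)$ be the product of the probabilities it assigns to the bits of $w$. Its \emph{$s$-gale} is
\[d_G^{(s)}(w)=2^{s|w|}P_G(w).\]
The $s$-gale \emph{succeeds} on $S$ if it is unbounded on the prefixes of $S$, and it \emph{succeeds strongly} if it tends to infinity on them.

An \emph{adaptive multihead finite-state gambler}~\cite{CGLL} has finitely many states and finitely many one-way heads. In step $n$ it bets according to its state and then reads the bits under its heads. Based on these, it changes state, moves its leading head from $n$ to $n+1$, and advances any subset of the other heads by one position. It is \emph{oblivious}~\cite{MFSD} if the head movements follow a fixed, eventually periodic schedule.

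\begin{definition}
The dimension $\adim(S)$ is the infimum of the $s$ for which the $s$-gale of some adaptive multihead finite-state gambler succeeds on $S$. Allowing only oblivious gamblers gives $\odim(S)$, and further requiring strong success gives $\oDim(S)$.
\end{definition}

A \emph{multihead finite-state compressor}~\cite{MFSC} has the heads of an oblivious gambler. In each step it writes a string determined by its state and the bit under its leading head. It is \emph{information-lossless} if every string $w$ is determined by the output $C(w)$ and the final state.

\begin{theorem}[Lutz~\cite{MFSC}]\label{thm:lutz}
For every sequence $S$,
\[\oDim(S)=\inf_C\limsup_{n\to\infty}\frac{|C(S[0:n])|}{n},\]
where $C$ ranges over the information-lossless multihead finite-state compressors.
\end{theorem}

We next define a dimension that ignores how heads move and limits only how much of the past is consulted. Fix a universal oracle machine that simulates every other oracle machine with the same queries and a constant increase in program length. Let $K_q(x\mid y)$ be the length of a shortest program that outputs $x$ after querying at most $q$ bits of $y$. The queries may be adaptive, and there is no time bound.

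\begin{definition}
Let $c\geq3$ be an integer, let $w$ have length $n$, and put $q=\log^cn$. For large $n$, define
\[\kappa_c(w)=\min\sum_{i=1}^mK_q(w_i\mid w_1\cdots w_{i-1}),\]
where the minimum is over factorizations $w=w_1\cdots w_m$ with $m\leq n/\log^2n$ and all $|w_i|\leq q$. The \emph{polylogarithmic-query dimension} of $S$ is
\[\pq(S)=\inf_{c\geq 3}\liminf_{n\to\infty}\frac{\kappa_c(S[0:n])}{n}.\]
\end{definition}

Describing each factor literally gives $\kappa_c(w)\leq n+o(n)$, so $\pq(S)\leq1$.

\begin{lemma}\label{lem:gambler}
Let $c\geq1$ be an integer. Suppose that, for all large $n$, a gambler $G$ places its first $n$ bets on $S$ using at most $\log^cn$ bits of memory and at most $n\log^cn$ queries to $S$. If $s<\pq(S)$, then $d_G^{(s)}$ does not succeed on $S$. In particular,
\[\pq(S)\leq\adim(S)\leq\odim(S)\leq\oDim(S)\leq1.\]
\end{lemma}
\begin{proof}
We may assume that $P_G(S[0:n])>0$ for all $n$. Cut $S[0:n]$ into factors of length $\ell=\log^{c+3}n$, the last possibly shorter. Call a factor \emph{heavy} if $G$ makes more than $\ell\log^{c+1}n$ queries while computing its bets on that factor. Heavy factors have total length at most $n/\log n$, and we describe them literally.

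For any other factor, let $P$ be the product of the probabilities that $G$ assigns to its bits. Splitting $[0,1)$ successively according to these bets, as in arithmetic coding, associates an interval of length $P$ with the factor. This interval contains a dyadic rational with $\lceil-\log P\rceil$ bits. Our program stores that rational, the factor's position and length, and the configuration of $G$ at the start of the factor. It runs $G$, and after each bet it decodes the next bit by finding the subinterval that contains the rational. Queries within the factor are answered from the decoded bits, and the others are passed to the oracle. Only the actual run of $G$ is simulated, so the program makes at most $\ell\log^{c+1}n$ queries.

The overhead is $O(\log^cn)$ bits per factor. Therefore
\[\kappa_{2c+5}(S[0:n])\leq-\log P_G(S[0:n])+o(n),\]
and $\log d_G^{(s)}(S[0:n])\leq sn-\kappa_{2c+5}(S[0:n])+o(n)$, which tends to $-\infty$. A multihead finite-state gambler needs $O(\log n)$ bits of memory and $O(n)$ queries, which gives the first inequality in the statement. The others follow from the definitions.
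\end{proof}

Our lower bounds on $\pq$ come from limited independence. Given a distribution on strings $W\in\{0,1\}^n$, call a position $i$ \emph{$q$-fresh} if $W[i]$ is uniform and is independent of $(W[j])_{j\in R}$ for every set $R$ of at most $2q$ positions less than $i$.

\begin{lemma}\label{lem:fresh}
Let $q=\log^cn$, and suppose that a random string $W\in\{0,1\}^n$ has at least $f$ positions that are $q$-fresh. Then
\[\Pr\left[\kappa_c(W)<f-\frac{4n}{\log n}\right]\leq\frac{2}{n^2}.\]
\end{lemma}
\begin{proof}
Fix $i<j\leq\min\{i+q,n\}$, and let $f_{ij}$ be the number of $q$-fresh positions in $[i,j)$. Fix a program. Its halting computations with at most $q$ queries to $W[0:i]$ correspond to disjoint events. Each event prescribes at most $q$ bits of $W[0:i]$ and determines an output. Condition on one such event and reveal $W[i:j]$ from left to right. At each fresh position, at most $2q$ earlier bits have been prescribed, so the new bit is uniform. Hence the program outputs $W[i:j]$ within $q$ queries with probability at most $2^{-f_{ij}}$.

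There are at most $2^{f_{ij}+1}n^{-4}$ programs shorter than $f_{ij}-4\log n$, and at most $n^2$ pairs $(i,j)$. So with probability at least $1-2n^{-2}$, every pair satisfies
\[K_q(W[i:j]\mid W[0:i])\geq f_{ij}-4\log n.\]
Sum this over the at most $n/\log^2n$ factors of any admissible factorization.
\end{proof}

\section{From Random Seed to Full Dimension}\label{sec:gen}

\begin{construction}\label{const:gen}
Given integers $h\geq2$, $k\geq1$, and $b\geq2$, we define an $h$-FST $D_{h,k,b}$.

\paragraph{A linear code.}
Fix a field $\F$ of size $2^e\geq h$, with $e$ depending only on $h$. Choose distinct one-dimensional subspaces $L_1,\ldots,L_h$ of $\F^2$, and $2\times2$ matrices $E_i$ over $\F$ with
\[\ker E_i=\operatorname{im}E_i=L_i.\]
Let $M_i=I+zE_i$ act on $\F[z]^2$. Since $E_i^2=0$ and the characteristic is $2$, we have $M_i^2=I$, so $M_i$ is injective. We view elements of $\F[z]^2$ as polynomials with coefficients in $\F^2$. A nonzero element $u$ thus has a degree and a nonzero leading coefficient $\lead(u)\in\F^2$. Define
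\[V=\{u\in\F[z]^2:\deg u<b\},\qquad
U=\Big\{(u_1,\ldots,u_h)\in V^h:\sum_{i=1}^hM_iu_i=0\Big\}.\]
Identify $V$ with $\{0,1\}^\beta$, where $\beta=2eb$, by an $\F_2$-linear isomorphism, and fix an $\F_2$-basis $g_1,\ldots,g_a$ of $U$. The sum defining $U$ has degree at most $b$, so
\begin{equation}\label{eq:rate}
a\geq h\beta-2e(b+1)=(h-1)\beta-2e.
\end{equation}

\paragraph{Head movements.}
The input is divided into \emph{cells} of $hk+\beta$ bits, numbered from $0$. Cell $j$ consists of $h$ \emph{control fields} of $k$ bits each, followed by a \emph{data field} $x_j\in V$. The cell is \emph{active} for head $i$ if its $i$th control field is not $0^k$. On a uniformly random input, these events are independent and have probability $p=1-2^{-k}$.

Let $A_i(0)<A_i(1)<\cdots$ be the cells that are active for head $i$. The transducer works in \emph{rounds} $t=0,1,\ldots$. In round $t$, each head $i$ advances to its next active cell, $A_i(t)$, and copies that cell's data field into the finite control.

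\paragraph{Output function.}
At the end of round $t$, the transducer writes the $a$ bits
\[\big\langle g_l,(x_{A_1(t)},\ldots,x_{A_h(t)})\big\rangle,\qquad l=1,\ldots,a,\]
where $\langle\cdot,\cdot\rangle$ is the dot product on $\F_2^{h\beta}$.
\end{construction}

In this section, implied constants may depend on $h$, $k$, and $b$, and probabilities refer to a uniformly random input.

The \emph{access graph} $\Gamma$ is the bipartite multigraph on rounds and cells with an edge labeled $i$ between round $t$ and cell $A_i(t)$, for all $i$ and $t$. Let $\Gamma_n$ be the subgraph induced by the rounds and cells numbered below $n$. It is determined by the control fields of the first $n$ cells. Each vertex meets at most one edge of each label, so a walk is determined by its labels and its vertex at any one specified step. A walk is \emph{reduced} if consecutive edges have different labels.

An \emph{$(m,\Delta)$-return} is a reduced walk in $\Gamma_n$, of even length between $2$ and $2m$, whose endpoints have numbers differing by at most $\Delta$. The endpoints are both rounds or both cells. We ultimately need only closed walks, but the extra parameter allows an induction that doubles $m$.

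\begin{lemma}\label{lem:returns}
There is a constant $C$ with the following property. For all large $n$ and every power of two $m\leq(\log n)^{1/4}$, let $\Delta_m=n^{1/(4m^2)}$, and let $R_m$ be the expected number of $(m,\Delta_m)$-returns. Then
\[R_m\leq C^mn/\Delta_m.\]
\end{lemma}
\begin{proof}
Throughout this range, $\Delta_m\geq2^{\sqrt{\log n}/4}$, so $\Delta_m$ is large when $n$ is large.

First let $m=1$. Let $N_i(j)$ be the number of cells before $j$ that are active for head $i$. This variable is binomial, so each of its values has probability $O((j+1)^{-1/2})$. The event $A_i(t)=j$ implies $N_i(j)=t$ and $j\geq t$, so it has probability $O((t+1)^{-1/2})$. A walk of length two with labels $i\neq i'$ has endpoints $N_i(j),N_{i'}(j)$ if its middle vertex is cell $j$, and endpoints $A_i(t),A_{i'}(t)$ if its middle vertex is round $t$. In both cases the two variables are independent. Summing over middle vertices gives
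\[R_1=O(\Delta_1\sqrt n)=O(n/\Delta_1).\]

Now we pass from $m$ to $2m$. Write $\Delta=\Delta_m$ and $\Delta'=\Delta_{2m}=\Delta^{1/4}$. Every $(2m,\Delta')$-return of length two is an $(m,\Delta)$-return. For the longer returns $v_0,\ldots,v_{2\ell}$, where $2\leq\ell\leq2m$, fix a \emph{pattern}: the length, the labels, and whether $v_0$ is a round or a cell. There are at most $4h^{4m}$ patterns.

Choose $s\in\{\ell,\ell+1\}$ so that $v_s$ is a cell. Then $0<s<2\ell$. If $v_{s'}$ is a cell, then $|s-s'|$ is even and at most $\ell+1$, so it is at most $2m$. Call the walk \emph{crowded} if some cell $v_{s'}$ with $s'\neq s$ satisfies $|v_{s'}-v_s|\leq\Delta$. In that case the subwalk between steps $s$ and $s'$ is an $(m,\Delta)$-return. This subwalk, the index $s'$, and the pattern determine the whole walk. Hence the expected number of crowded walks with the given pattern is at most $2mR_m$.

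It remains to count the uncrowded returns with this pattern. Let $\Lambda=\lfloor\Delta/3\rfloor$. At most $\Lambda\leq n/\Delta'$ of them have $v_s<\Lambda$. For an integer $y$ with $1\leq y<n/\Lambda$, consider those with $v_s$ in the middle third
\[I^\circ=[y\Lambda,(y+1)\Lambda)\qquad\text{of}\qquad I=[(y-1)\Lambda,(y+2)\Lambda).\]
Let $i$ be the label of the edge from $v_{s-1}$ to $v_s$. Condition on which cells are active for which heads, except that for head $i$ and the cells in $I$, condition only on the number $n_I$ of active cells. This determines the graph $\Gamma'$ obtained from $\Gamma$ by deleting the edges labeled $i$ at cells of $I$. It also determines the set $J$ of the $n_I\leq3\Lambda$ rounds at the other ends of the deleted edges.

An uncrowded walk with $v_s\in I^\circ$ visits $I$ only at step $s$, and it leaves by an edge whose label is not $i$. So all of its edges, other than the one from $v_{s-1}$ to $v_s$, belong to $\Gamma'$. Call $(t,j)\in J\times I^\circ$ a \emph{candidate} if the pattern can be followed in $\Gamma'$ backward from $v_{s-1}=t$ and forward from $v_s=j$, and the resulting endpoints differ by at most $\Delta'$. The conditioning determines the set of candidates. For each $t$ there are at most $2\Delta'+1$ possible values of $v_{2\ell}$, and each determines $j$. Thus there are $O(\Lambda\Delta')$ candidates. The returns under consideration correspond injectively to candidates with $A_i(t)=j$.

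Under the conditioning, the cells of $I$ that are active for head $i$ form a uniformly random $n_I$-subset. Suppose that $\theta=n_I/(3\Lambda)$ lies in $[p/2,(1+p)/2]$. Split $I$ into the $n_1$ cells before $j$ and the remaining $n_2$ cells, so that $n_1,n_2\geq\Lambda$. The event $A_i(t)=j$ prescribes the number $x$ of active cells in the first part. Writing $B_N$ for the binomial mass function with parameters $N$ and $\theta$, the conditional probability of this event is therefore at most
\[\frac{\binom{n_1}{x}\binom{n_2}{n_I-x}}{\binom{3\Lambda}{n_I}}
=\frac{B_{n_1}(x)B_{n_2}(n_I-x)}{B_{3\Lambda}(n_I)}=O(\Lambda^{-1/2}).\]
Indeed, Stirling's formula shows that each factor in the last numerator is $O(\Lambda^{-1/2})$, and that the denominator, which is the mass at the mean, is $\Omega(\Lambda^{-1/2})$. By Hoeffding's inequality, $\theta$ falls outside the stated interval with probability $e^{-\Omega(\Lambda)}=O(\Lambda^{-1/2})$.

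The expected count for each $y$ is thus $O(\Delta'\sqrt\Lambda)$. Summing over $y$ gives $O(n\Delta'/\sqrt\Lambda)=O(n/\Delta')$. So, for a constant $C_0$ independent of $m$ and $n$,
\[R_{2m}\leq R_m+4h^{4m}\big(2mR_m+C_0n/\Delta'\big).\]
Take $C\geq\max\{C_0,26h^4\}$ large enough for the case $m=1$. If $R_m\leq C^mn/\Delta$, then
\[R_{2m}\leq13mh^{4m}C^mn/\Delta'\leq C^{2m}n/\Delta',\]
which completes the induction.
\end{proof}

For large $n$, let $m(n)\geq2$ be the largest power of two that is at most $(\log n)^{1/4}$. A round $t<n$ is \emph{$n$-good} if distinct reduced walks of length $m(n)$ from $t$ in $\Gamma_n$ have distinct endpoints. Otherwise it is \emph{$n$-bad}. Suppose two such walks have the same endpoint. Remove their longest common final segment, and follow one remainder by the reverse of the other. This gives an $(m(n),0)$-return starting at $t$. By Lemma~\ref{lem:returns},
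\begin{equation}\label{eq:bad}
\mathbb E[\text{number of $n$-bad rounds}]\leq n\,2^{-\sqrt{\log n}/5}
\end{equation}
for all large $n$.

Call a round $t$ \emph{$n$-complete} if $A_i(t)<n$ for every $i$, and let
\[\varphi(n)=2^{\lfloor m(n)/(4b+1)\rfloor}=2^{\Omega((\log n)^{1/4})}.\]
This function eventually exceeds every power of $\log n$.

\begin{lemma}\label{lem:independent}
Fix the control fields, and let the data fields be independent and uniform. For large $n$, each output bit of an $n$-good, $n$-complete round is uniform and is independent of every collection of at most $\varphi(n)-2$ other output bits of $n$-complete rounds.
\end{lemma}
\begin{proof}
The output bits are $\F_2$-linear forms in the data. A form outside the span of a collection of forms is uniform and independent of that collection. So let $R$ be a set of output positions in $n$-complete rounds whose forms sum to zero, and suppose that $R$ meets an $n$-good round $t_0$. It suffices to prove that $|R|\geq\varphi(n)$.

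For each round $t$, let $u^t\in U$ be the sum of the basis vectors $g_l$ for which $R$ contains the $l$th position of round $t$. Then $u^t\neq0$ exactly when $R$ meets round $t$. Give the edge labeled $i$ at round $t$ the \emph{value} $u^t_i\in V$. Because the forms sum to zero, the values at each cell sum to zero. At each round, $\sum_iM_iu^t_i=0$. Let $H\subseteq\Gamma_n$ consist of the edges with nonzero value and their endpoints. The $M_i$ are injective, so every vertex of $H$ has degree at least two.

We claim that a reduced walk in $H$ whose interior vertices all have degree two in $H$ has length at most $4b$. For an edge with label $i$ and value $u$, assign the \emph{height} $2\deg u+1$ to its cell end and the height $2\deg(M_iu)$ to its round end. Heights are integers in $[0,2b]$, and the two ends of an edge have different heights. At an interior cell, the two values $u,u'$ are equal. At an interior round, $M_iu=M_{i'}u'$. So each interior vertex gets the same height from both of its edges.

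If the cell end of an edge is the higher end, then $\deg(M_iu)\leq\deg u$. This forces $E_i\lead(u)=0$, so
\[\lead(u)\in L_i.\]
If the round end is higher, then $\deg(M_iu)=\deg u+1$, so
\[\lead(M_iu)=E_i\lead(u)\in L_i.\]
An interior vertex higher than both of its neighbors on the walk would therefore give a nonzero vector in $L_i\cap L_{i'}$ with $i\neq i'$, which is impossible. Hence the heights along the walk strictly decrease and then strictly increase, with either part possibly empty. This proves the claim.

Every reduced walk in $H$ can be extended by $4b+1$ edges to a reduced walk in $H$, because all degrees are at least two. By the claim, the added part has an interior vertex of degree at least three, so there are at least two such extensions. It follows that $H$ contains at least $\varphi(n)$ reduced walks of length $m(n)$ from $t_0$. Their endpoints are distinct because $t_0$ is $n$-good, and they are rounds because $m(n)$ is even. The set $R$ meets each of these rounds.
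\end{proof}

\begin{lemma}\label{lem:generator}
Let $D=D_{h,k,b}$, and let $X$ be Martin-L\"of random. Then $Y=D(X)$ is infinite,
\[\lim_{n\to\infty}\frac n{r(n)}=\frac{pa}{hk+\beta},\qquad\text{and}\qquad\pq(Y)=1.\]
\end{lemma}
\begin{proof}
Martin-L\"of random sequences obey the law of large numbers on disjoint blocks, so $A_i(t)/t\to1/p$ for every $i$. This gives the first two assertions.

For each large power of two $N$, let $\mathcal B_N$ be the set of inputs for which there are more than $N/\log N$ rounds that are $N$-bad, or for which some head has fewer than $N/4$ active cells among the first $N$. This is a decidable condition on the control fields of the first $N$ cells. Since $p\geq1/2$, inequality~\eqref{eq:bad} and the inequalities of Markov and Hoeffding give
\[\Pr[\mathcal B_N]\leq2^{-\sqrt{\log N}/5}\log N+he^{-N/8}.\]
This is summable over powers of two. So $X$ lies in only finitely many $\mathcal B_N$.

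Fix $c\geq3$. Given $n$, let $q=\log^cn$, and let $N$ be the least power of two with $N\geq4n$. Fix any control fields that avoid $\mathcal B_N$. The first $n$ output bits then belong to $N$-complete rounds. If $n$ is large, then $\varphi(N)\geq2q+2$. By Lemma~\ref{lem:independent}, all but at most $aN/\log N$ of the first $n$ output positions are then $q$-fresh.

Let $\mathcal C_n$ be the set of inputs $X'\notin\mathcal B_N$ such that
\[\kappa_c(D(X')[0:n])<n-\frac{aN}{\log N}-\frac{4n}{\log n}.\]
Lemma~\ref{lem:fresh}, averaged over the control fields, gives $\Pr[\mathcal C_n]\leq2/n^2$ for large $n$. The sets $\mathcal C_n$ are uniformly effectively open, since $\kappa_c$ is upper semicomputable and the relevant output is computable from the first $N$ cells. So $X$ lies in only finitely many of them. Thus $\kappa_c(Y[0:n])\geq n-O(n/\log n)$ for every $c$.
\end{proof}

\section{From Transducer to Short Descriptions}\label{sec:upper}

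Fix an $h$-FST $D$ and an input $X$ such that $Y=D(X)$ is infinite. In this section, implied constants depend only on $D$ and on any subscripts shown.

If no head moves during $|Q|$ consecutive steps, then $D$ is in a loop and $Y$ is eventually periodic. In that case $\pq(Y)=\oDim(Y)=0$, and the dimension bounds below hold trivially. We therefore assume that this never happens.

Given $n$ and a block length $B\geq2$, cover $X[0:r(n)]$ by $N=\lceil r(n)/B\rceil$ consecutive \emph{blocks} of length $B$, numbered from $0$. Divide the steps that produce $Y[0:n]$ into \emph{phases}, which are the maximal intervals during which each head scans only one block. There are $m\leq hN$ phases, and each has $O(B)$ steps. Let $y_j$ be the output of phase $j$, with the last output truncated so that
\[Y[0:n]=y_1\cdots y_m.\]
Each $y_j$ has length $O(B)$.

For a nonempty set $J$ of heads, let $H_J$ be the graph on the $N$ blocks in which two distinct blocks are adjacent if heads in $J$ scan both during one phase. A graph on $N$ vertices is \emph{$(\varepsilon,s)$-separable} if deleting some set of at most $\varepsilon N$ vertices leaves components with at most $s$ vertices each. The next lemma says that if $H_J$ is separable, then all the heads in $J$ together contribute little more information than one head.

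\begin{lemma}\label{lem:group}
Suppose $H_J$ is $(\varepsilon,s)$-separable and $s\geq1/\varepsilon$. Then the phases can be partitioned into groups of at most $s^2$ phases so that
\[\sum_{j=1}^mK(y_j\mid\bar y_j)\leq\big(h-|J|+1+O(\varepsilon)\big)NB+O(N\log(sB)),\]
where $\bar y_j$ is the list of outputs of the earlier phases in the group of phase $j$. For each group, there is a connected subgraph of $H_J$ with at most $s$ vertices such that every phase in the group scans a block of that subgraph.
\end{lemma}
\begin{proof}
Delete the blocks given by separability, and also delete each block that is scanned in more than $s$ phases. There are at most $hm/s\leq h^2\varepsilon N$ blocks of the second kind. In any phase, the undeleted blocks scanned by heads in $J$ are pairwise adjacent, so they lie in one component of the remaining graph. Group the phases by this component. A phase in which all heads in $J$ scan deleted blocks forms a group by itself. The groups then have the stated size and connectivity.

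To describe the list of outputs of a group, give the contents of the blocks in its component, if it has one. Then give the following for each of its phases:
\begin{itemize}
\item the starting state, the number of steps, and the output length;
\item for each head in $J$ that is in an undeleted block, the rank of that block within the component and the head's starting offset in it;
\item for each other head, the substring of $X$ that it scans during the phase.
\end{itemize}
This suffices to simulate the phases, and it uses no absolute positions.

Now sum over the groups. The components are disjoint, so their contents take at most $NB$ bits. A head's substrings in consecutive phases overlap in at most one bit. So each head outside $J$ contributes at most $NB+m$ bits, and each head in $J$ contributes at most $O(\varepsilon)NB+m$ bits from deleted blocks. Everything else, including the parameters and delimiters, takes $O(\log(sB))$ bits per phase. The sum of the complexities of the groups' output lists therefore obeys the stated bound.

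Each list has encoded length $O(s^2B)$. Apply~\eqref{eq:soi} to each $y_j$ and $\bar y_j$. The terms telescope within each group, at a further cost of $O(\log(sB))$ per phase.
\end{proof}

We use two results on planar graphs. Heath and Rosenberg~\cite{HR} proved that a graph is planar if its vertices can be ordered so that no two edges $\{u,v\}$ and $\{u',v'\}$ satisfy $u<u'<v'<v$. Lipton and Tarjan~\cite{LT} proved that, for an absolute constant $c_0\geq 1$, every planar graph is $(c_0/\sqrt s,s)$-separable for every $s\geq1$.

\begin{lemma}\label{lem:adaptive}
If $h\geq2$, then $\pq(Y)\leq(h-1)/\sigma(D,X)$.
\end{lemma}
\begin{proof}
It suffices to show that $\kappa_7(Y[0:n])\leq(h-1)r(n)+o(n)$. This is trivial when $r(n)>n$, so assume $r(n)\leq n$.

Let $J=\{1,2\}$. The smaller and the larger of the two blocks scanned by these heads are both nondecreasing in time. Hence no two edges of $H_J$ are nested, and $H_J$ is planar. Apply Lemma~\ref{lem:group} with $s=\log n$, $B=\log^4n$, and $\varepsilon=c_0/\sqrt s$. It gives
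\[\sum_jK(y_j\mid\bar y_j)\leq(h-1)r(n)+o(n).\]

The factorization $y_1\cdots y_m$ has $O(n/\log^4n)$ factors of length $O(\log^4n)$. Given the locations of the entries of $\bar y_j$, a program can read them from $y_1\cdots y_{j-1}$ with $O(s^2B)=O(\log^6n)$ queries. The locations take $O(s^2\log n)$ bits. So, for $q=\log^7n$ and large $n$,
\[K_q(y_j\mid y_1\cdots y_{j-1})\leq K(y_j\mid\bar y_j)+O(\log^3n).\]
The error terms sum to $O(n/\log n)$.
\end{proof}

For an oblivious transducer we can take $J$ to contain every head. The entries of $\bar y_j$ are then located so regularly that a finite-state compressor can find them.

\begin{lemma}\label{lem:oblivious}
If $D$ is oblivious, then $\oDim(Y)\leq1/\sigma(D,X)$.
\end{lemma}
\begin{proof}
We use obliviousness only through~\eqref{eq:speed} on the fixed input $X$. Heads of speed zero stay in a bounded prefix of $X$, so they can be absorbed into the finite control. We thus assume that all speeds are positive. Let $\alpha=\max_i\alpha_i$, so that $r(n)=\alpha n+O(1)$. Let $J$ be the set of all heads, and for $\rho\in\N$ let
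\[G_\rho=\{\alpha_1^{e_1}\cdots\alpha_h^{e_h}:e_i\in\mathbb Z,\ |e_i|\leq\rho\}.\]
Fix $\varepsilon\in(0,1/3)$.

\paragraph{Separability.}
By~\eqref{eq:speed}, every edge $\{u,v\}$ of $H_J$ satisfies
\begin{equation}\label{eq:edge}
v=(\alpha_j/\alpha_i)u+O(1)
\end{equation}
for some heads $i,j$. Delete the blocks numbered below $\varepsilon N$. Along each remaining edge, the natural logarithm of the block number changes by $\ln(\alpha_j/\alpha_i)+O(1/(\varepsilon N))$. So if $v$ is within distance $\rho\geq1$ of $u$ in the remaining graph, then
\[\ln v=\ln(\gamma u)+O(\rho/(\varepsilon N))\]
for some $\gamma\in G_\rho$. For each $\gamma$, only $O(\rho/\varepsilon)$ integers $v<N$ satisfy this. Balls of radius $\rho$ therefore have $O((2\rho+1)^{h+1}/\varepsilon)$ vertices.

Choose $\rho_0$ so that $(1+\varepsilon)^{\rho_0}$ exceeds this bound at $\rho=\rho_0$. We apply the standard ball-growing argument (see~\cite{Awerbuch}). Around any vertex of any induced subgraph of the remaining graph, there is a radius $\rho<\rho_0$ at which the sphere of radius $\rho+1$ has at most $\varepsilon$ times as many vertices as the ball of radius $\rho$. Delete that sphere, set the ball aside, and repeat on the rest. At most $\varepsilon N$ further vertices are deleted.

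Hence, for $N\geq1/\varepsilon$, the graph $H_J$ is $(3\varepsilon,s)$-separable for some $s\geq1/\varepsilon$ that is independent of $B$ and $n$. Group the phases by Lemma~\ref{lem:group}, obtaining
\begin{equation}\label{eq:oblsum}
\sum_jK(y_j\mid\bar y_j)\leq(1+O(\varepsilon))NB+O(N\log(sB)).
\end{equation}

Suppose that two phases of one group begin at output positions $t'\leq t$. They scan blocks joined by a path with fewer than $s$ edges. By~\eqref{eq:speed} and~\eqref{eq:edge},
\begin{equation}\label{eq:location}
t'=\gamma t+O_s(B)\qquad\text{for some }\gamma\in G_{s+1}.
\end{equation}
Since $G_{s+1}$ is finite, we must have $\gamma\leq1$ once $t$ exceeds a threshold independent of $n$.

\paragraph{The compressor.}
Let $\ell=B^2$, and divide the sequence to be compressed into \emph{segments} of length $\ell$. The \emph{context} of a segment $Y[t:t+\ell]$ consists of the previous segment and the windows
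\[Y\big[\lfloor\gamma t\rfloor-2\ell:\lfloor\gamma t\rfloor+2\ell\big],\qquad\gamma\in G_{s+1},\ \gamma<1.\]
For large $t$, these all lie within $Y[0:t]$.

The compressor $C$ has one trailing head for each such $\gamma$. When the leading head is at $t$, this head is at $\min\{t,\lfloor\gamma t\rfloor+2\ell\}$. Its moves have length $0$ or $1$, and they are eventually periodic because $\gamma$ is rational. The compressor remembers the last $4\ell$ bits passed by each head, so it can save the context at the start of every sufficiently late segment.

It copies a fixed number of initial segments verbatim. At the end of each later segment, it writes a shortest prefix-free program for that segment given its context. There are finitely many segments and contexts, so these programs form a finite table. For each context the programs form a prefix code, the context is determined by earlier segments, and an unfinished segment is held in the state. Thus $C$ is information-lossless.

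\paragraph{Output length.}
Let $B$ be large in terms of $s$, so that the error in~\eqref{eq:location} plus the output length of a phase is less than $\ell/2$. If a nonempty $y_j$ lies inside a sufficiently late segment, then every nonempty entry of $\bar y_j$ can be read from the context and the part of the segment before $y_j$. The relative locations take $O(s^2\log B)$ bits. At most two phases overlap the segment without lying inside it, and their parts can be given literally. The segment's complexity given its context is therefore at most
\[O(B)+\sum_{y_j\text{ nonempty, inside the segment}}\big(K(y_j\mid\bar y_j)+O(s^2\log B)\big).\]
Sum this over the at most $n/B^2$ complete segments in $Y[0:n]$. The early segments contribute an amount independent of $n$. By~\eqref{eq:oblsum} and $NB\leq\alpha n+O(B)$,
\[\limsup_{n\to\infty}\frac{|C(Y[0:n])|}{n}\leq\alpha+O(\varepsilon)+O\!\left(\frac{s^2\log(sB)}{B}\right).\]
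Let $B\to\infty$ and then $\varepsilon\to0$. Theorem~\ref{thm:lutz} gives $\oDim(Y)\leq\alpha=1/\sigma(D,X)$.
\end{proof}

\section{Main Theorem}

\begin{theorem}\label{thm:main}
Let $h\geq2$.
\begin{enumerate}
\item For every $\varepsilon>0$, there is an $h$-FST $D$ such that, for every Martin-L\"of random $X$, the output $D(X)$ is infinite,
\[\sigma(D,X)=\lim_{n\to\infty}\frac n{r(n)}>h-1-\varepsilon,\]
and
\[\pq(D(X))=\adim(D(X))=\odim(D(X))=1.\]
\item For every $h$-FST $D$ and every $X$ with $D(X)$ infinite,
\[\pq(D(X))\leq\frac{h-1}{\sigma(D,X)}.\]
\item For every oblivious $h$-FST $D$ and every $X$ with $D(X)$ infinite,
\[\oDim(D(X))\leq\frac1{\sigma(D,X)}.\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:generator} and~\eqref{eq:rate}, the stretch of $D_{h,k,b}$ on every Martin-L\"of random input is a limit and is at least
\[(1-2^{-k})\,\frac{2eb(h-1)-2e}{hk+2eb}.\]
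This exceeds $h-1-\varepsilon$ if we choose first $k$ and then $b$ large enough. Lemma~\ref{lem:generator} also gives $\pq(D_{h,k,b}(X))=1$, and Lemma~\ref{lem:gambler} gives the remaining equalities in part~1. Parts~2 and~3 are Lemmas~\ref{lem:adaptive} and~\ref{lem:oblivious}.
\end{proof}

\begin{corollary}
For $h\geq2$, the supremum of $\sigma(D,X)$, over all $h$-FSTs $D$ and inputs $X$ with $D(X)$ infinite and $\pq(D(X))=1$, is $h-1$. In particular, three heads are necessary and sufficient to obtain full polylogarithmic-query dimension with stretch greater than $1$.
\end{corollary}

\begin{corollary}
For every $\varepsilon>0$, some sequence $S$ with $\adim(S)=1$ is the output of a multihead finite-state transducer with $r(n)\leq\varepsilon n$ for all large $n$. Hence neither $\adim$ nor $\odim$ is characterized by decompression with these transducers.
\end{corollary}

Finally, we return to lossless compression. If each stretch of pseudorandom output is followed by its seed, then a transducer that reads ahead can check the output and discard it, while a gambler sees the seed too late.

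\begin{theorem}\label{thm:lookahead}
For every $\varepsilon>0$, there are a sequence $S$ and an injective function $C:\{0,1\}^*\to\{0,1\}^*$ such that
\[\limsup_{n\to\infty}\frac{|C(S[0:n])|}{n}\leq\varepsilon\qquad\text{and}\qquad\adim(S)\geq\pq(S)\geq1-\varepsilon.\]
Both $C$ and its inverse on the range of $C$ are computed by multihead finite-state transducers with an end marker.
\end{theorem}
\begin{proof}
Choose $h,k,b$ in Construction~\ref{const:gen} so that $\sigma=pa/w\geq2/\varepsilon$, where $w=hk+\beta\geq4$ is the cell length. For a list $\xi=(\xi_0,\ldots,\xi_{j-1})$ of cells, let $\eta_0,\ldots,\eta_{\tau-1}\in\{0,1\}^a$ be the outputs of its $j$-complete rounds. Define
\[[\xi]=(01\xi_0)\cdots(01\xi_{j-1})\,1,\qquad
\stage(\xi)=(00\eta_0)\cdots(00\eta_{\tau-1})\,[\xi].\]
A finite automaton can parse these strings into $00$-records, $01$-records, and a terminating $1$. In particular, the strings of each kind form a prefix-free set.

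\paragraph{The transducers.}
The compressor has $h+2$ heads, all at the start of the unprocessed suffix of its input. It tests whether this suffix begins with a string $\stage(\xi)$. To do so, heads $1,\ldots,h$ skip the $00$-records and run Construction~\ref{const:gen} on the $01$-records until one of them meets the terminator. Head $h+1$ checks that the $00$-records are exactly the outputs produced and that the stage is correctly formatted. Reaching the end marker before the stage is complete counts as failure.

If the test succeeds, the compressor writes $1[\xi]$ using head $h+2$, moves every head just past the terminator, and repeats. If it fails, the compressor writes $0$, copies the unprocessed suffix using head $h+2$, and halts. The output thus has the form $1[\xi]1[\xi']\cdots0v$, from which the input is recovered as $\stage(\xi)\stage(\xi')\cdots v$. A transducer can carry out this recovery with $h$ heads that run the generator and one head that copies.

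\paragraph{The sequence.}
Let $\xi^{(j)}$ consist of $j$ uniformly random cells, independently for each $j\geq1$, and let
\[S=\stage(\xi^{(1)})\stage(\xi^{(2)})\cdots.\]
By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely stage $j$ has $(p+o(1))j$ complete rounds. For large $j$, let $Z_j$ count the $j$-bad rounds of stage $j$, and put $Z_j=0$ for the remaining $j$. The variables $Z_j/j$ are independent, lie in $[0,1]$, and have means tending to zero by~\eqref{eq:bad}. The strong law of large numbers then gives $Z_1+\cdots+Z_j=o(j^2)$ almost surely. Fix control fields with both properties, leaving the data fields random. This fixes the positions of all records.

The prefix $S[0:n]$ contains $\Theta(\sqrt n)$ whole stages, followed by $O(\sqrt n)$ bits. Therefore
\[\lim_{n\to\infty}\frac{|C(S[0:n])|}{n}=\frac{w+2}{p(a+2)+w+2}\leq\frac2\sigma\leq\varepsilon.\]

Fix $c\geq3$, and let $q=\log^cn$. Consider an output bit of a $j$-good round in a stage $j\geq n^{1/4}$. Each earlier bit of $S$ is a fixed flag, a bit of an earlier and independent stage, or an output bit of a $j$-complete round in the same stage. For large $n$ we have $\varphi(j)\geq2q+2$, so Lemma~\ref{lem:independent} shows that the position of this bit is $q$-fresh. The stages with $j<n^{1/4}$ and the bad rounds occupy $o(n)$ positions. Hence the fraction of $q$-fresh positions in $S[0:n]$ is at least
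\[\frac{pa}{p(a+2)+w+2}-o(1)\geq1-\frac{w+4}{pa}-o(1)\geq1-\varepsilon-o(1).\]
By Lemma~\ref{lem:fresh} and the Borel--Cantelli lemma, almost surely $\liminf_n\kappa_c(S[0:n])/n\geq1-\varepsilon$ for every $c$. Any such choice of the data fields gives $\pq(S)\geq1-\varepsilon$, and Lemma~\ref{lem:gambler} completes the proof.
\end{proof}

\end{document}
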